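\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{property}{Property}[section]
\newcommand{\Hf}{H_{\mathrm{FO}}}
\newcommand{\Hs}{H_{\mathrm{SO}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Edge Cuts and Coherence in Fractal Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the scaling laws of Patterson and Bamieh for noisy
consensus on tree-like fractals (parameter $m\ge1$) and Vicsek fractals
(parameter $v\ge2$). In each family, with $N$ nodes and fractal dimension
$d_f$, first-order network coherence has order $N^{1/d_f}$ and second-order
coherence has order $N^{1+2/d_f}$. We obtain all four laws from one chain of
inequalities for trees. Its only inputs are the diameter and a pair of large
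subtrees that lie far apart, so no recursion for characteristic polynomials,
eigenvalues, or distance sums is needed. The proof gives explicit upper and
lower bounds, and it applies to every family of trees with uniform polynomial
volume growth.
\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onsensus} algorithms allow a group of agents to agree on a
quantity, such as a heading or a velocity, by repeatedly comparing it with
their neighbors. When the agents are driven by noise, some disagreement
persists. Its steady-state variance per node is called the \emph{network
coherence}, and the growth of this variance with the number of nodes $N$
indicates how well a given topology scales.

Bamieh et al.~\cite{BJMP12} determined this growth for tori of each integer
dimension. Patterson and Bamieh~\cite[Theorems 4.1--4.4]{PB14} then studied
tree-like fractals and Vicsek fractals. For both classes, they showed that the
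first-order and second-order coherence satisfy
\begin{equation}\label{main.eq}
\Hf=\Theta\Big(\frac{N^{1/d_f}}{\beta}\Big),\qquad
\Hs=\Theta\Big(\frac{N^{1+2/d_f}}{\beta^2}\Big),
\end{equation}
where $d_f$ is the fractal dimension, $\beta$ is the feedback gain, and the
implied constants depend only on the parameter of the fractal.

The existing proofs proceed by exact computation. For tree-like fractals, Lin
et al.~\cite{LWZ10} derived three coupled recursions for characteristic
polynomials. For Vicsek fractals, Zhang et al.~\cite{Z10} used a cubic relation
between the eigenvalues of successive generations, along with their
multiplicities. These two works supply the first-order laws, and \cite{PB14}
carries each computation one order further to reach the second-order laws.
Later, Ma et al.~\cite{MWWL20} and Ma and Wang~\cite{MW21} evaluated the
first-order quantity without spectra, by sorting pairs of nodes into cases and
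solving a recursion for the sum of their distances. For the second-order laws,
we know of no derivation simpler than that of~\cite{PB14}.

In this paper, we prove (\ref{main.eq}) for all tree-like fractals ($m\ge1$)
and all Vicsek fractals ($v\ge2$) without any of these computations. Let $S_1$
be the sum of the reciprocals of the non-zero Laplacian eigenvalues, and let
$S_2$ be the sum of the squares of these reciprocals. Since
$\sqrt{S_2}\le S_1$, an upper bound on $S_1$ and a matching lower bound on
$\sqrt{S_2}$ settle both orders at once. In a tree, both bounds can be read
from a single matrix whose entries count the nodes on either side of the edges.
This matrix is classical~\cite{Me89,Mo95,Ba97}, and we rederive it in a few
lines. The resulting scale, volume times diameter, is also familiar from random
walks on fractal trees~\cite{BCK05,GMT06}. Our contribution is the observation
that the diagonal of the matrix and one of its blocks already give
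(\ref{main.eq}).

Section~\ref{coherence.sec} recalls the two coherence measures, and
Section~\ref{graphs.sec} describes the graphs. The proof is in
Section~\ref{analysis.sec}. Section~\ref{dimension.sec} extends it to trees
with uniform polynomial volume growth, and Section~\ref{conclusion.sec}
concludes. The laws in \cite{PB14} are written with the symbol $\sim$ and with
constant factors suppressed. To cover the stricter reading of that notation,
the Appendix adds that the ratios of the two sides converge to positive limits.

\section{Network Coherence}\label{coherence.sec}

Let $G=(V,E)$ be a connected, undirected, unweighted graph with $N\ge2$ nodes.
We write $d(i,j)$ for the distance between two nodes and $D$ for the diameter.
The Laplacian $L$ is the symmetric matrix given by
\begin{equation}\label{form.eq}
x^*Ly=\sum_{\{i,j\}\in E}(x_i-x_j)(y_i-y_j),
\qquad x,y\in\mathbb{R}^N.
\end{equation}
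Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and its kernel
is spanned by the all-ones vector $\one$. We set
\[
J:=I-\frac1N\one\one^*,\qquad S_p:=\sum_{i=2}^N\lambda_i^{-p}.
\]
Throughout, $\beta>0$ is a gain, and $w$ is a vector of $N$ independent white
noise processes of unit intensity.

\subsection{Coherence in Networks with First-Order Dynamics}

The first-order system is $\dot x=-\beta Lx+w$.

\begin{definition}
The \emph{first-order coherence} $\Hf$ is the steady-state value of
$\frac1N\Ex\|Jx\|^2$.
\end{definition}

In an orthonormal eigenbasis of $L$, the system splits into modes
$\dot z=-\beta\lambda_i z+w_i$. The projection $J$ discards the first mode, and
each of the others has steady-state variance $1/(2\beta\lambda_i)$. This gives
the standard formula~\cite{BJMP12}
\begin{equation}\label{fo.eq}
\Hf=\frac{S_1}{2\beta N}.
\end{equation}

\subsection{Coherence in Networks with Second-Order Dynamics}

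The second-order system is $\ddot x=-\beta Lx-\beta L\dot x+w$, where $x$ may
be viewed as the position error of a vehicle formation.

\begin{definition}
The \emph{second-order coherence} $\Hs$ is the steady-state value of
$\frac1N\Ex\|Jx\|^2$ in this system.
\end{definition}

The modes are now $\ddot z=-\mu z-\mu\dot z+w_i$, with $\mu=\beta\lambda_i$.
For $\mu>0$, the Lyapunov equation for the covariance of $(z,\dot z)$ has the
solution $\mathrm{diag}(1/(2\mu^2),1/(2\mu))$. Hence, as in~\cite{BJMP12},
\begin{equation}\label{so.eq}
\Hs=\frac{S_2}{2\beta^2N}.
\end{equation}

\subsection{Related Concepts}

The quantity $NS_1$ is known as the Kirchhoff index. On a tree it equals the
Wiener index, the sum of all pairwise distances~\cite{Me89}, and this is the
form in which it is computed in~\cite{MWWL20,MW21}. The quantity $NS_2$ plays
the same role for the squared biharmonic distance~\cite{YYZP17}. Inequalities
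between the two indices, including a refinement of $S_2\le S_1^2$, appear
in~\cite{Lin21}. Our proof does not depend on these results.

\section{Self-Similar Graphs}\label{graphs.sec}

Each family is a sequence of trees $G_g$ with a few marked nodes, which we call
\emph{corners}. Along with each construction, we record the distance between
corners and a bound on the diameter.

\subsubsection*{Tree-Like Fractals}
Fix an integer $m\ge1$. The graph $G_0$ is a single edge, and its two ends are
the corners of every generation. To pass to the next generation, we subdivide
every edge and attach $m$ new leaves to each midpoint. Thus $G_g$ has
$N=(m+2)^g+1$ nodes, and its corners are at distance $2^g$. The fractal
dimension is $d_f=\log(m+2)/\log2$.

Edges are refined independently of one another, so $G_g$ is $G_h$ with each
edge replaced by a copy of $G_{g-h}$, attached at its corners. In particular,
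$G_g$ consists of $m+2$ copies of $G_{g-1}$ that share one node. A path uses
edges from at most two of these copies, so $D\le2^g$ by induction.

\subsubsection*{Vicsek Fractals}
Fix an integer $v\ge2$. The graph $G_1$ is a star, and its $v$ leaves are its
corners. The graph $G_{g+1}$ consists of a central copy of $G_g$ and $v$ outer
copies. For each $i$, a new edge, called a \emph{link}, joins corner $i$ of the
central copy to a corner of outer copy $i$. A different corner of that outer
copy becomes corner $i$ of $G_{g+1}$. By symmetry, these choices do not affect
the graph, and we make them in the same way in every generation. Thus $G_g$ has
$N=(v+1)^g$ nodes. The fractal dimension is $d_f=\log(v+1)/\log3$.

A path in $G_{g+1}$ meets at most three copies and two links. A path between
two corners crosses exactly three copies, each from corner to corner. Since
$3(3^g-1)+2=3^{g+1}-1$, induction shows that both the diameter of $G_g$ and the
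distance between any two of its corners equal $3^g-1$.

\section{Coherence Analysis}\label{analysis.sec}

We first bound the coherence of an arbitrary tree and then apply the bounds to
each class of fractals.

\subsection{Coherence in Trees}

Let $G$ be a tree with a root $o$. For an edge $e$, let $A_e$ be the set of
nodes that are cut off from $o$ when $e$ is deleted. Let $a_e$ be the indicator
vector of $A_e$, and let $u_e:=Ja_e$. The vector $u_e$ changes by one across
$e$ and does not change across any other edge. By (\ref{form.eq}), $u_e^*Lu_f$
is therefore $1$ if $e=f$ and $0$ otherwise.

The $N-1$ vectors $u_e$ are orthogonal to $\one$. Let $U$ be the square matrix
whose columns are their coordinates in an orthonormal basis of eigenvectors for
$\lambda_2,\dots,\lambda_N$, and let
$\Lambda:=\mathrm{diag}(\lambda_2,\dots,\lambda_N)$. We have just shown that
$U^*\Lambda U=I$. Hence $U$ is invertible and $\Lambda^{-1}=UU^*$, which is
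similar to $K:=U^*U$. In other words, the numbers $1/\lambda_i$ are the
eigenvalues of the symmetric matrix with entries
\begin{equation}\label{K.eq}
K_{ef}=u_e^*u_f=|A_e\cap A_f|-\frac{|A_e|\,|A_f|}{N}.
\end{equation}
This is the known inverse of the edge Laplacian of a
tree~\cite{Me89,Mo95,Ba97}.

For the upper bound, we use the diagonal of $K$. A node $i$ belongs to exactly
$d(o,i)$ of the sets $A_e$, so
\[
S_1=\tr K\le\sum_{e}|A_e|=\sum_{i}d(o,i)\le DN.
\]

For the lower bound, we use one block of $K$. Suppose that $G$ contains two
subtrees $X$ and $Y$ at distance $k\ge1$, each with at least $\alpha N$ nodes,
and place the root in $X$. As $e$ runs over the $k$ edges of the path from $X$
to $Y$, the sets $A_e$ are nested, contain $Y$, and avoid $X$. For any two of
these edges, equal or not, labeled so that $A_e\subseteq A_f$, equation
(\ref{K.eq}) gives
\[
K_{ef}=\frac{|A_e|\,(N-|A_f|)}{N}\ge\alpha^2N.
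\]
Since $S_2=\tr K^2$ is the sum of the squares of all entries of $K$, these
$k^2$ entries show that $S_2\ge(\alpha^2kN)^2$.

Finally, $S_2\le S_1^2$ because the numbers $1/\lambda_i$ are positive.
Altogether,
\begin{equation}\label{chain.eq}
\boxed{\;\alpha^2kN\le\sqrt{S_2}\le S_1\le DN.\;}
\end{equation}
With (\ref{fo.eq}) and (\ref{so.eq}), this proves the following.

\begin{property}\label{tree.prop}
Let $G$ be a tree with $N$ nodes and diameter $D$. If $G$ contains two subtrees
at distance $k\ge1$, each with at least $\alpha N$ nodes, where $\alpha>0$,
then
\begin{gather*}
\alpha^2k\le2\beta\Hf\le D,\\
(\alpha^2k)^2N\le2\beta^2\Hs\le D^2N.
\end{gather*}
\end{property}

It remains to point out the two subtrees in each fractal.

\subsection{Coherence in Tree-Like Fractals}

Let $g\ge2$, and view $G_g$ as $G_2$ with each edge replaced by a copy of
$G_{g-2}$. Choose three consecutive edges on the path between the corners of
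$G_2$. The copies that replace the first and third edges each have at least
$N/(m+2)^2$ nodes, and the middle copy keeps them at distance $k=2^{g-2}$.

Since $(m+2)^g\le N\le(m+2)^{g+1}$, we have $2^g\le N^{1/d_f}\le2^{g+1}$. Hence
$D\le N^{1/d_f}$ and $k\ge N^{1/d_f}/8$. Property~\ref{tree.prop}, with
$\alpha=(m+2)^{-2}$, now yields Theorems 4.1 and 4.2 of~\cite{PB14} with
explicit constants.

\begin{theorem}\label{treelike.thm}
Consider the tree-like fractal with parameter $m\ge1$ and generation $g\ge2$,
and let $c=1/(8(m+2)^4)$. With $d_f=\log(m+2)/\log2$,
\begin{gather}
\frac{c}{2\beta}N^{1/d_f}\le\Hf\le\frac{1}{2\beta}N^{1/d_f},
\label{fobound.eq}\\
\frac{c^2}{2\beta^2}N^{1+2/d_f}\le\Hs\le\frac{1}{2\beta^2}N^{1+2/d_f}.
\label{sobound.eq}
\end{gather}
\end{theorem}

\subsection{Coherence in Generalized Vicsek Fractals}

Let $g\ge2$, and take two of the outer copies of $G_{g-1}$ in $G_g$. Each has
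$N/(v+1)$ nodes. The path between them consists of two links and a
corner-to-corner path in the central copy, so $k=3^{g-1}+1$.

Since $N^{1/d_f}=3^g$, we have $D\le N^{1/d_f}$ and $k\ge N^{1/d_f}/3$.
Property~\ref{tree.prop}, with $\alpha=1/(v+1)$, yields Theorems 4.3 and 4.4
of~\cite{PB14} and completes the proof of (\ref{main.eq}).

\begin{theorem}\label{vicsek.thm}
For the Vicsek fractal with parameter $v\ge2$ and generation $g\ge2$, the
bounds (\ref{fobound.eq}) and (\ref{sobound.eq}) hold with $c=1/(3(v+1)^2)$ and
$d_f=\log(v+1)/\log3$.
\end{theorem}

The condition $v\ge2$ is part of the usual definition~\cite{LWZ10} and is left
implicit in~\cite{PB14}. It is necessary. For $v=1$, the exponent $1/d_f$ would
exceed one, whereas every tree satisfies $2\beta\Hf\le D<N$.

\section{Coherence and Graph Dimension}\label{dimension.sec}

The tree-like fractal with $m=2$, known as the Peano basin, has $d_f=2$. For a
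fixed gain, Theorem~\ref{treelike.thm} gives $\Hf=\Theta(\sqrt N)$ and
$\Hs=\Theta(N^2)$. The two-dimensional torus has $\Hf=\Theta(\log N)$ and
$\Hs=\Theta(N)$~\cite{BJMP12}. We thus recover the conclusion of~\cite{PB14}
that graphs of equal fractal dimension can differ in coherence.

Our argument also shows that this cannot happen between two families of trees,
provided that their dimension is uniform in the following sense.

\begin{definition}
A family of finite connected graphs has \emph{uniform dimension} $\delta>0$ if
there are constants $c_1,c_2>0$ such that, in every graph of the family, every
ball $\{j:d(i,j)\le r\}$ of real radius $r\in[1,D]$ has between $c_1r^\delta$
and $c_2r^\delta$ nodes.
\end{definition}

Consider a tree with $D\ge3$ in such a family. Taking $r=D$ gives
$c_1D^\delta\le N\le c_2D^\delta$. The balls of radius $D/3$ around the two
ends of a longest path are subtrees at distance at least $D/3$. Each has at
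least $c_1(D/3)^\delta\ge\alpha N$ nodes, where $\alpha=3^{-\delta}c_1/c_2$.
Property~\ref{tree.prop} then gives the following result, which requires no
self-similarity.

\begin{theorem}
In a family of trees with uniform dimension $\delta$ and diameters at least
three,
\[
\Hf=\Theta\Big(\frac{N^{1/\delta}}{\beta}\Big),\qquad
\Hs=\Theta\Big(\frac{N^{1+2/\delta}}{\beta^2}\Big),
\]
with constants that depend only on $c_1$, $c_2$, and $\delta$.
\end{theorem}

These exponents are consistent with the heat kernel estimates of Barlow et
al.~\cite{BCK05} for infinite trees of polynomial growth, where a random walk
needs time of order $r^{\delta+1}$ to travel a distance $r$.

\section{Conclusion}\label{conclusion.sec}

We have derived the first-order and second-order coherence scalings of
tree-like and Vicsek fractals from the single chain (\ref{chain.eq}). The
recursive structure of these graphs serves only to bound the diameter and to
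locate two large, distant subtrees. The same chain shows that a uniform
dimension determines both scalings among trees. The argument uses the fact that
every edge disconnects the graph, so it leaves open the question, raised
in~\cite{PB14}, of a topological description of coherence in general networks.

\appendices
\section{Convergence of the Normalized Coherence}

This appendix is not needed for (\ref{main.eq}). We show that, in each fractal
family, $\beta\Hf/N^{1/d_f}$ and $\beta^2\Hs/N^{1+2/d_f}$ converge as
$g\to\infty$. The limits are then positive by Theorems~\ref{treelike.thm}
and~\ref{vicsek.thm}. Let $(q,b)=(m+2,2)$ for tree-like fractals and
$(q,b)=(v+1,3)$ for Vicsek fractals, so that $N^{1/d_f}/b^g\to1$.

We first express coherence through distances. In a tree,
$d(i,j)=\sum_e(a_e(i)-a_e(j))^2$. Expanding the square, we see that the
distance matrix $\Delta$ satisfies $J\Delta J=-2\sum_eu_eu_e^*$. Since
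$UU^*=\Lambda^{-1}$, we recover the known fact that the non-zero eigenvalues of
$J\Delta J$ are the numbers $-2/\lambda_i$. Let $\xi,\eta,\zeta$ be independent
uniformly random nodes, and put $\rho:=d/b^g$, so that $0\le\rho\le1$. Taking
the traces of $J\Delta J$ and of its square gives
\begin{align*}
\frac{4\beta\Hf}{b^g}&=\Ex[\rho(\xi,\eta)],\\
\frac{8\beta^2\Hs}{Nb^{2g}}&=\Ex[\rho(\xi,\eta)^2]
-2\,\Ex[\rho(\xi,\eta)\rho(\xi,\zeta)]\\
&\quad+\big(\Ex[\rho(\xi,\eta)]\big)^2.
\end{align*}
It suffices to show that the three expectations converge.

Fix $h\ge1$. For $g>h$, the graph $G_g$ consists of $q^h$ copies of $G_{g-h}$,
which we call \emph{cells}. Two cells are neighbors if they share a corner or
are joined by a link, and this relation does not depend on $g$. Let $\ell(s,t)$
be the number of cells in the shortest chain of neighbors from cell $s$ to cell
$t$, with $\ell(s,s)=1$.

The path from a node $i$ of $s$ to a node $j$ of $t$ crosses each intermediate
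cell of this chain between two distinct corners. (In a Vicsek fractal they are
distinct because a node ceases to be a corner once it receives a link.)
Counting each link with the cell that precedes it, an intermediate cell
contributes exactly $b^{g-h}$ edges to the path, and an end cell contributes at
most $b^{g-h}$. Therefore,
\[
\big|\rho(i,j)-b^{-h}\ell(s,t)\big|\le2b^{-h}.
\]

Assign each node to one cell that contains it, and replace $\rho$ by
$b^{-h}\ell$ in the three expectations. Since $\rho\le1$ and $b^{-h}\ell\le2$,
each changes by at most $6b^{-h}$. The cells have equal size, and each shares
at most two of its nodes, so the fraction of nodes assigned to any one cell
tends to $q^{-h}$. The modified expectations therefore converge as
$g\to\infty$. Hence the upper and lower limits of each original expectation
differ by at most $12b^{-h}$. As $h$ is arbitrary, the limits exist.

\begin{thebibliography}{99}

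\bibitem{BJMP12}
B.~Bamieh, M.~R. Jovanovi\'c, P.~Mitra, and S.~Patterson, ``Coherence in
large-scale networks: Dimension-dependent limitations of local feedback,''
\emph{IEEE Trans. Autom. Control}, vol.~57, no.~9, pp.~2235--2249, 2012.

\bibitem{PB14}
S.~Patterson and B.~Bamieh, ``Consensus and coherence in fractal networks,''
\emph{IEEE Trans. Control Netw. Syst.}, vol.~1, no.~4, pp.~338--348, 2014.
Theorem numbers refer to arXiv:1310.2592.

\bibitem{LWZ10}
Y.~Lin, B.~Wu, and Z.~Zhang, ``Determining mean first-passage time on a class
of treelike regular fractals,'' \emph{Phys. Rev. E}, vol.~82, 031140, 2010.

\bibitem{Z10}
Z.~Zhang, B.~Wu, H.~Zhang, S.~Zhou, J.~Guan, and Z.~Wang, ``Determining global
mean-first-passage time of random walks on Vicsek fractals using eigenvalues of
Laplacian matrices,'' \emph{Phys. Rev. E}, vol.~81, 031118, 2010.

\bibitem{MWWL20}
F.~Ma, X.~Wang, P.~Wang, and X.~Luo, ``Exact mean first-passage time on
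generalized Vicsek fractal,'' arXiv:2008.12131, 2020.

\bibitem{MW21}
F.~Ma and P.~Wang, ``Mean hitting time on recursive growth tree network,''
arXiv:2112.04727, 2021.

\bibitem{Me89}
R.~Merris, ``An edge version of the matrix-tree theorem and the Wiener index,''
\emph{Linear Multilinear Algebra}, vol.~25, pp.~291--296, 1989.

\bibitem{Mo95}
J.~W. Moon, ``On the adjoint of a matrix associated with trees,'' \emph{Linear
Multilinear Algebra}, vol.~39, pp.~191--194, 1995.

\bibitem{Ba97}
R.~B. Bapat, ``Moore--Penrose inverse of the incidence matrix of a tree,''
\emph{Linear Multilinear Algebra}, vol.~42, pp.~159--167, 1997.

\bibitem{BCK05}
M.~T. Barlow, T.~Coulhon, and T.~Kumagai, ``Characterization of sub-Gaussian
heat kernel estimates on strongly recurrent graphs,'' \emph{Comm. Pure Appl.
Math.}, vol.~58, pp.~1642--1677, 2005.

\bibitem{GMT06}
S.~Goel, R.~Montenegro, and P.~Tetali, ``Mixing time bounds via the spectral
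profile,'' \emph{Electron. J. Probab.}, vol.~11, pp.~1--26, 2006.

\bibitem{YYZP17}
Y.~Yi, B.~Yang, Z.~Zhang, and S.~Patterson, ``Biharmonic distance and the
performance of second-order consensus networks with stochastic disturbances,''
arXiv:1709.02790, 2017.

\bibitem{Lin21}
Z.~Lin, ``The biharmonic index of connected graphs,'' arXiv:2110.09931, 2021.

\end{thebibliography}

\end{document}
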